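# POLYNOMIAL RELATIONS AND EXACT SOLUTIONS FOR BINARY MARKOV RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

We study the identities satisfied by the pattern probabilities of the planar Ising model when its two couplings and its external field vary independently. We determine all polynomial relations among the probabilities of the 32 patterns on a pixel and its neighbors: they follow from the local characteristics, stationarity and reflection symmetry. Hence, for the family $J_1>0$, $J_2\ge0$, $h\in\mathbb R$, these patterns supply no effective relation for the noise estimator of Barsky and Gandolfi. We also exhibit infinitely many correlation functions which, together with all their partial derivatives, are algebraically independent. No finite list of functions, however transcendental, therefore generates the pattern probabilities through algebraic or differential equations. Finally, for the family of all binary interactions on a given system of cliques in $\mathbb Z^d$, the pattern probabilities have finite transcendence degree if and only if the neighborhood of the origin lies on a line.

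*Key words and phrases.* Markov random fields, Ising model, polynomial relations, exact solution, differential independence.

**1. Introduction.** A stationary Markov random field is specified by a few parameters, but what one measures in an image is the list of frequencies of local patterns. Inference without simulation rests on identities satisfied by this list.

Barsky and Gandolfi (1995) built an estimator for noisy images on this principle. They take a polynomial which vanishes on the list of pattern probabilities for all admissible parameters. They evaluate it on the observed list after formally removing noise of level $\varepsilon$, and solve for $\varepsilon$. The local characteristics always provide such polynomials, but these may be *null*, meaning that for some parameter the equation holds for every $\varepsilon$. This happens for the two-state Markov chain, and there Barsky and Gandolfi obtain further relations from the exact solution. They suggest that a similar repair should be available when nullity is caused by symmetry, and they conjecture that there is always a relation having the true noise level as a simple and smallest real root. They also remark that most Markov random fields have no exact solution.

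Two questions lie behind this program. What are all the polynomial relations? And can the pattern probabilities be expressed through finitely many functions of the parameters?

Both answers can be favorable in two dimensions. In zero field, every even correlation of the planar Ising model is a polynomial in a fixed finite set of elliptic integrals, with algebraic coefficients [see McCoy and Maillard (2016)]. The solvability of this case underlies the moment estimator of Frigessi and Piccioni (1990).

The known negative results concern the free energy and functions derived from it. Guttmann and Enting (1996) proposed the poles of anisotropic series as a test of solvability, and Rechnitzer (2006) made the test rigorous for self-avoiding polygons. Luo and Tian (2026a, b) proved that in a nonzero field the planar Ising free energy and magnetization satisfy no algebraic differential equation in the coupling. For the three-dimensional model see Tu (2026), Li, Li, Qi and Sun (2026) and the preprint arXiv:2612.38610. Results of this kind show that a solution requires a new transcendental function. They leave open whether one such function, or finitely many, could play the role of the elliptic integrals.

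We answer both questions for the planar Ising model with three independent parameters. On the complete neighborhood of a pixel, which is the window used by Barsky and Gandolfi, there are no relations beyond the evident ones. Their conjecture therefore fails for this window when the parameter set is $\{J_1>0,\ J_2\ge0,\ h\in\mathbb R\}$. Moreover, the correlations of $1,2,3,\dots$ alternate pixels in a column satisfy no algebraic partial differential equation, singly or jointly. Each is thus new relative to all the others. We deduce that a full family of binary Markov random fields has an exact solution, in the sense of finite transcendence degree, precisely when it is one-dimensional. We make no claim about the isotropic or zero-field subfamilies.

The proofs expand the probabilities in the horizontal bond weight. A long horizontal defect made of $k$ parallel strips produces a pole in the coefficients. At the first order where this pole can occur, an observable detects it only if it touches all $k$ strips. This separates $k$-point functions from those with fewer points, provided the pole does not cancel. We exclude cancellation by computing the residue. Locating the first occurrence of a pole through a column cross-section is an idea of Rechnitzer (2006). Summation row by row goes back to Temperley (1956), and linearization of a differential equation at high order goes back to Hurwitz (1889).

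Section 2 states the results. Sections 3 and 4 study the poles, and Section 5 proves the two main theorems. Section 6 treats the noise estimator and general cliques, and can be read directly after Section 2.

**2. Definitions and the main results.**

*The image.* Pixels are pairs $(\tau,i)\in\mathbb Z^2$, where $\tau$ is the column and $i$ the row. They have colors $\sigma_{\tau,i}=\pm1$. For $\theta=(J_1,J_2,h)$ the formal energy is
$$-J_1\sum\sigma_{\tau,i}\sigma_{\tau+1,i}-J_2\sum\sigma_{\tau,i}\sigma_{\tau,i+1}-h\sum\sigma_{\tau,i}.$$
We write $\langle\cdot\rangle$ for expectation in a Markov random field for this energy which is invariant under translations and the two axis reflections. Put
$$x=e^{-4J_1},\qquad y=e^{-4J_2},\qquad z=e^{-2h}.$$
A finite set of minus pixels has weight $x$ per horizontal run, $y$ per vertical run and $z$ per pixel.

We use the following standard consequence of the cluster expansion [Kotecký and Preiss (1986); Friedli and Velenik (2017), Chapter 5]. There is $\delta\in(0,1)$ such that, on the polydisc $|x|,|y|,|z|<\delta$, the expectation of a local function in a box with plus boundary condition is holomorphic, is bounded uniformly in the box, and converges as the box grows. Let $\Theta_0=\{\theta:0<x,y,z<\delta\}$. In $\Theta_0$ the field is unique and equals this limit.

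Call $\Theta\subset\mathbb R^3$ *large* if it contains a nonempty open subset of $\Theta_0$. By analytic continuation, one could replace $\Theta_0$ in this definition by any connected region of analyticity containing it.

*Polynomial relations.* Let $\xi=(\xi_l,\xi_r,\xi_u,\xi_d)$ denote the colors to the left of, to the right of, above and below the origin. The 32 *complete local patterns* are written $\pm\vee\xi$, and $M_\theta$ is the vector of their probabilities. A *relation on* $\Theta$ is a polynomial $Q(x,y,z,M)$ which vanishes at $M=M_\theta$ for all $\theta\in\Theta$. The relations of Barsky and Gandolfi do not involve $x,y,z$.

Let $\mathscr L_\theta$ be the affine space of vectors $M\in\mathbb R^{32}$ such that:

- (R1) the entries sum to 1;
- (R2) $M(-\vee\xi)=z\,x^{(\xi_l+\xi_r)/2}y^{(\xi_u+\xi_d)/2}M(+\vee\xi)$ for all $\xi$;
- (R3) $M$ is invariant under the two axis reflections;
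- (R4) the five one-pixel marginals of $M$ coincide.

Clearly $M_\theta\in\mathscr L_\theta$.

COMPLETENESS THEOREM. *Let $\Theta$ be large. A polynomial $Q$ is a relation on $\Theta$ if and only if it vanishes on the whole of $\mathscr L_\theta$ for every $\theta\in\mathbb R^3$. Each $\mathscr L_\theta$ has dimension six.*

Let $A_\varepsilon$ be the matrix by which independent flips of probability $\varepsilon$ act on pattern probabilities.

COROLLARY 1. *Let $\Theta$ be large and contain a point $\theta=(J,0,0)$, as does $\{J_1>0,\ J_2\ge0,\ h\in\mathbb R\}$. Then every relation $Q(M)$ on $\Theta$ is null: for this $\theta$ and every $\varepsilon_0\in[0,\frac12)$,*
$$Q(M_\theta A_{\varepsilon_0}A_\varepsilon^{-1})=0\qquad\text{for all }\varepsilon\ne\tfrac12 .$$

*Exact solutions.* For $k\ge1$ define
$$S_k=\{0,2,\dots,2k-2\},\qquad C_k(x,y,z)=\Big\langle\prod_{i\in S_k}\sigma_{0,i}\Big\rangle .$$

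INDEPENDENCE THEOREM. *As functions on $\Theta_0$, the derivatives*
$$\partial_x^a\partial_y^b\partial_z^c\,C_k,\qquad k\ge1,\quad a,b,c\ge0,$$
*are algebraically independent over $\mathbb C(x,y,z)$.*

This excludes a very broad notion of solution. Take any $r$ meromorphic functions on a connected open subset of $\Theta_0$, and form the field generated over $\mathbb C(x,y,z)$ by them and their derivatives. Enlarge it any finite number of times. At each step adjoin, with its derivatives, a meromorphic function satisfying some nonzero polynomial partial differential equation over the field already built.

These steps include solving algebraic equations, integrating and exponentiating. They also include substitution into an arbitrary analytic function of one or two variables, since the composite is annihilated by a nonzero vector field with coefficients in the field.

COROLLARY 2. *A field obtained in this way contains at most $r$ of the functions $C_k$.*

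Indeed, the initial field has differential transcendence degree at most $r$, and the steps do not change this degree [Kolchin (1973), Chapter II].

*General cliques.* Let $\mathscr C$ be a locally finite, translation invariant collection of cliques in $\mathbb Z^d$. Let $N_0$ be the set of nonzero pixels sharing a clique with the origin. Parametrize all translation invariant binary interactions on $\mathscr C$, up to equivalence, by $\theta\in\mathbb R^s$, using a basis of integer-valued interactions as in Barsky and Gandolfi (1995). Put $\mathbb K=\mathbb C(e^{\theta(1)},\dots,e^{\theta(s)})$.

DICHOTOMY THEOREM. (i) *If $N_0$ lies on a line, the probability of every finite pattern is algebraic over $\mathbb K$.*

(ii) *Otherwise there is an open ball of parameters on which the probabilities of finite patterns are analytic and generate a field of infinite transcendence degree over $\mathbb K$.*

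In case (ii), the variety cut out by all polynomial relations on a window has dimension tending to infinity with the window, although the model has only $s$ parameters.

**3. Poles of the expansion.** In Sections 3 and 4, infinite sums are evaluated for small positive $y,z$. The resulting identities are then read as identities of rational functions.

*The transfer matrix.* Freeze all rows outside a finite interval $\Lambda$ at $+1$, and describe a column by its set $B\subset\Lambda$ of minus rows. The maximal intervals of $B$ are its *pieces*. If there are $\kappa(B)$ of them, put
$$w(B)=y^{\kappa(B)}z^{|B|}.$$
Give each sign change in row $i$ the weight $t_i$, and write $t^B=\prod_{i\in B}t_i$. Eventually $t_i=t=\sqrt x$.

When all $t_i$ vanish, the matrix $t^{B\triangle B'}w(B')$ is diagonal with simple leading eigenvalue 1. Its leading eigenvalue and eigenvector are therefore analytic for small $t_i$:
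$$\lambda\varphi(B)=\sum_{B'}t^{B\triangle B'}w(B')\varphi(B'),\qquad\varphi(\varnothing)=1.\tag{3.1}$$

An *observable* is a function $O(B,B')$ of two adjacent columns which depends on finitely many rows and has $O(\varnothing,\varnothing)=0$. Its expectation in the strip is $Z(O)/Z(1)$, where
$$Z(O)=\sum_{B,B'}O(B,B')\,w(B)\varphi(B)\,t^{B\triangle B'}\,w(B')\varphi(B').\tag{3.2}$$
We write $\omega_i=\mathbf 1[i\in B]$, $\omega_i'=\mathbf 1[i\in B']$, $\omega_S=\prod_{i\in S}\omega_i$ and $O^*(B,B')=O(B',B)$.

We record three facts.

1. The function $\varphi(B)$ is odd in $t_i$ for $i\in B$ and even otherwise, and $\lambda$ is even. To see this, conjugate the matrix by $(-1)^{\omega_i}$.
2. If $t_i=0$ outside a set $H$, then $\varphi$ is supported on subsets of $H$. Moreover $\varphi$, $\lambda$ and the law of the strip factorize over the pieces of $H$.
3. Solving (3.1) degree by degree requires division only by $1-w(B)$ with $B\neq\varnothing$. By fact 2, the coefficient of a monomial with support $H$, in $\varphi$ or $\lambda$, requires only sets $B$ contained in a single piece of $H$.

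By fact 2, a monomial occurs in the expectation of $O$ only if each piece of its support meets the rows of $O$. So the coefficient of $x^m$ is independent of $\Lambda$ for large $\Lambda$. By the convergence recalled in Section 2, in infinite volume
$$\langle O\rangle=\sum_{m\ge1}\langle O\rangle_m x^m,\qquad\langle O\rangle_m\in\mathbb Q(y,z).$$
We always take $\Lambda$ large enough for the orders considered.

A monomial of degree $D$ in $\varphi(B)$ is said to have *level* $(D+|B|)/2$. By fact 1 the level is an integer, and it is at least the size of the support. Setting $t_i=t$, write
$$\varphi(B)=\sum_{\ell\ge|B|}\varphi_\ell(B)t^{2\ell-|B|},\qquad\lambda=\sum_{\ell\ge0}\lambda_\ell x^\ell.$$
Then (3.1) gives $\lambda_\ell=\sum_Bw(B)\varphi_\ell(B)$ and, for $B\ne\varnothing$,
$$
\begin{aligned}
(1-w(B))\varphi_\ell(B)={}&\sum_{B'\supsetneq B}w(B')\varphi_\ell(B')\\
&+\sum_{B'\not\supset B}w(B')\varphi_{\ell-|B\setminus B'|}(B')-\sum_{e=1}^{\ell-1}\lambda_e\varphi_{\ell-e}(B).
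\end{aligned}\tag{3.3}
$$
The second line involves only levels below $\ell$.

*Decreasing histories.* Let $A$ be a finite set of rows. For lifetimes $a\in\{0,1,\dots\}^A$, put
$$B_\tau=\{i\in A:a_i\ge\tau\},\qquad W(a)=\prod_{\tau\ge1}w(B_\tau).$$
The lowest coefficient $\chi(A)=\varphi_{|A|}(A)$ satisfies $\chi(A)=\sum_{B\subset A}w(B)\chi(B)$, so $\chi(A)=\sum_aW(a)$. It is multiplicative over pieces. By induction, its denominator is a product of factors $1-yz^j$.

For nonempty $B$ define $u_A(B)$ by $u_A(A)=1$, $u_A(B)=0$ for $B\not\subset A$, and
$$(w(A)-w(B))u_A(B)=\sum_{B'\supsetneq B}w(B')u_A(B').\tag{3.4}$$

The sum $\sum_aW(a)O(B_T,B_{T+1})$ is an exponential polynomial in $T$, with bases $w(B)$, $B\subset A$. Let $[O]_A$ be its coefficient of $w(A)^T$. Then
$$[O]_A=w(A)^{-1}\sum_{B'\subset B\subset A,\ B\ne\varnothing}u_A(B)w(B)w(B')\chi(B')O(B,B').\tag{3.5}$$
Indeed, let $P_T(B)$ be the total weight of decreasing histories from $B_0=A$ to $B_T=B$. It satisfies $P_T(B)=w(B)\sum_{B''\supset B}P_{T-1}(B'')$. By (3.4), its coefficient of $w(A)^T$ is $w(B)u_A(B)/w(A)$. The continuation through $B_{T+1}=B'$ has total weight $w(B')\chi(B')$.

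Since $W$ factorizes over pieces,
$$[O]_A=0\quad\text{if $O$ does not depend on the rows of some piece of $A$,}\tag{3.6}$$
because every base then has $z$-degree less than $|A|$.

*Resonances.* Fix coprime integers $n>k\ge1$, and set
$$p=1-y^kz^n,\qquad N=n+k-1,\qquad\Gamma_n=\{p=0\}=\{(s^{-n},s^k):s\in\mathbb C^*\}.$$
The polynomial $p$ is irreducible. A rational function is *regular* if $p$ does not divide its reduced denominator. We write $F\doteq G$ if both functions are regular and they agree on $\Gamma_n$.

Call $B\ne\varnothing$ *resonant* if $p$ divides $1-w(B)$. This means that $(\kappa(B),|B|)$ is a multiple of $(k,n)$. Since $2n>N+1$, the resonant sets of size at most $N+1$ are the sets with $n$ rows and $k$ pieces. Denote their family by $\mathscr R$.

An interval containing a resonant set has at least $N$ rows. Equality requires that the set lie in $\mathscr R$ and that every gap between its pieces be a single row. We call such a set *tight*. For $A\in\mathscr R$ the functions $u_A(B)$ are regular.

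LEMMA 1. *For $\ell<N$, $\varphi_\ell$ and $\lambda_\ell$ are regular. So is $\varphi_N(B)$ when $|B|>n$. Put $c(A)=p\varphi_N(A)$ and $c'(A)=p^2\varphi_{N+1}(A)$. For $B\ne\varnothing$,*
$$p\varphi_N(B)\doteq\sum_{A\in\mathscr R}c(A)u_A(B),\qquad p^2\varphi_{N+1}(B)\doteq\sum_{A\in\mathscr R}c'(A)u_A(B).$$
*Moreover $c(A)\doteq0$ unless $A$ is tight. For tight $A$, the only monomial contributing to $c(A)$ on $\Gamma_n$ is $t^A\prod_vt_v^2$, where $v$ ranges over the gaps of $A$.*

PROOF. By fact 3, a pole requires a support containing an interval of $N$ rows. This proves the first assertion. At level $N$ the support must equal that interval, and all exponents must be minimal. This proves the last two assertions.

At level $N$ the second line of (3.3) is regular. Solve (3.3) by decreasing induction on $|B|$. The only divisions by $p$ occur at sets in $\mathscr R$, which all have size $n$. Thus $\varphi_N$ is regular at all other sets of size at least $n$, and $p\varphi_N$ is regular at every set. For smaller sets, $p\varphi_N$ satisfies on $\Gamma_n$ the recursion (3.4) with $w(A)=1$. This gives the first formula.

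At level $N+1$ the second line of (3.3) has at most simple poles, because $N\ge2$. The same argument applied to $p^2\varphi_{N+1}$ gives the second formula. □

LEMMA 2. *Let $O$ be an observable. Sums over $A$ range over $\mathscr R$.*

(a) *$\langle O\rangle_m$ is regular for $m<N$.*

(b) *If $k=1$, then $p^2\langle O\rangle_N\doteq\sum_Ac(A)^2O(A,A)$.*

(c) *If $k\ge2$, or if $k=1$ and $O(B,B)=0$ for all $B$, then*
$$p\langle O\rangle_N\doteq\sum_Ac(A)\big([O]_A+[O^*]_A\big).$$

(d) *If $k=2$ and $[O]_A=[O^*]_A=0$ for all $A\in\mathscr R$, then*
$$p^2\langle O\rangle_{N+1}\doteq\sum_Ac(A)^2O(A,A).$$

PROOF. In (3.2), the product $\varphi_\ell(B)\varphi_{\ell'}(B')$ carries the power $x^{\ell+\ell'-|B\cap B'|}$. The exponent is at least $\max(\ell,\ell')$. It equals $\ell$ exactly when $B'\subset B$ and $\ell'=|B'|$, in which case the second factor is $\chi(B')$.

Since $Z(O)$ has no constant term and $Z(1)$ has constant term 1, Lemma 1 gives (a). It also shows that $\langle O\rangle$ and $Z(O)$ have the same polar part at order $N$.

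At that order, a pole comes from a term $\varphi_N(B)\chi(B')$ with $B'\subset B\subset A\in\mathscr R$, or from its mirror image. Both factors have poles only if $k=1$ and $B'=B=A$. This gives (b). Under the hypotheses of (c) that case is absent, and Lemma 1 and (3.5) give the formula.

For (d), the coefficients of $Z(O)$ and $Z(1)$ at order $N$ have at most simple poles. Division by $Z(1)$ therefore does not affect the double pole at order $N+1$. Also $\chi$ is regular, since $k=2$. The terms containing a factor of level $N+1$ contribute
$$\sum_Ac'(A)\big([O]_A+[O^*]_A\big)=0.$$
Any other double pole requires $\ell=\ell'=N$ and $|B|,|B'|\le n$. The order then forces $|B\cap B'|=N-1=n$, so $B=B'\in\mathscr R$. □

By (c) and (3.6),
$$\langle\omega_S\rangle_N\text{ is regular whenever }0<|S|<k.\tag{3.7}$$

**4. Residues.** Put $\eta=1/y$ and $\zeta=yz$, and define
$$g(\mu)=\frac1{1-\mu}-\frac1{1-\eta\mu},\qquad E_m=\prod_{j=1}^{m-1}g(yz^j)=\prod_{j=1}^{m-1}\frac{z^j(y-1)}{(1-yz^j)(1-z^j)},\tag{4.1}$$
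$$f(\mu)=\frac{yz(1-\eta)^2(1-z^2)}{(1-yz)(1-\eta z)(1-\mu)(1-1/\mu)(1-z\mu)(1-z/\mu)}.\tag{4.2}$$
Note that $g(y/\mu)=g(\mu)$.

LEMMA 3. (a) *Let $A$ be an interval containing row $0$, with $j$ rows above it and $j'$ below. In $\sum_{a:\,a_0=T}W(a)$ the coefficient of $w(A)^T$ is $E_{j+1}E_{j'+1}$. If $j\ge1$ and the sum is restricted to $a_1\ge T$, the factor $g(yz^j)$ of $E_{j+1}$ is replaced by $1/(1-yz^j)$.*

(b) *If $k=1$, then $c(A)\doteq E_n$ for $A\in\mathscr R$. If $k\ge2$ and $A$ is tight with pieces of lengths $m_1,1,\dots,1,m_2$, then*
$$c(A)\doteq E_{m_1}E_{m_2}\prod_{j=0}^{k-2}f(y^{j+1}z^{m_2+j}).$$

PROOF. The weight $W(a)$ has a factor $\zeta^{a_i}$ for each row and a factor $\eta^{\min(a_i,a_{i+1})}$ for each adjacent pair. We sum the lifetimes one row at a time, starting from an end, using
$$\sum_{b\ge0}\eta^{\min(a,b)}\mu^b=\frac1{1-\eta\mu}+g(\mu)(\eta\mu)^a.\tag{4.3}$$
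The base of highest $z$-degree arises only by choosing the second term at every step, with $\mu=yz,yz^2,\dots$ in turn. When the sum is restricted to $b\ge a$, its value is $(\eta\mu)^a/(1-\mu)$. This proves (a).

For (b), let $\psi$ be the coefficient in $\varphi(A)$ of the monomial specified in Lemma 1. Now $\varphi(A)$ is the limiting ratio of the partition functions of a long strip with initial column $A$ and with initial column $\varnothing$, the final column being empty in both.

In our monomial each row of $A$ changes sign once. Each gap row is minus on one interval of times $I=\{s+1,\dots,s+L\}$, with $s\ge0$ and $L\ge1$. Distinct gaps are not adjacent, so division by the second partition function subtracts the weight of an isolated run, separately for each gap. Hence
$$\psi=\sum_aW(a)\prod_v\Phi(a_{v-1},a_{v+1}),\qquad\Phi(a,b)=\sum_I\zeta^{L}\big(\eta^{|I\cap[1,a]|+|I\cap[1,b]|}-1\big).\tag{4.4}$$
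All terms are nonnegative. The sums converge for small $y,z$, since a nonzero term has no empty column before its last occupied one.

We need the analogue of (4.3) for a gap. Geometric summation gives
$$\sum_{b\ge0}\mu^b\eta^{|I\cap[1,b]|}=\frac1{1-\mu}-g(\mu)\mu^s\big(1-(\eta\mu)^L\big).$$
Therefore
$$\sum_{b\ge0}\Phi(a,b)\mu^b=\frac{g(\zeta)}{1-\mu}\sum_{j=1}^a(z^j-1)-g(\mu)\big(V(\zeta)-V(z\mu)\big),\tag{4.5}$$
where
$$
\begin{aligned}
V(\rho)&=\sum_{s\ge0,\ L\ge1}\mu^s\rho^L\eta^{\min(L,(a-s)_+)}\\
&=\frac{\mu^a\rho}{(1-\mu)(1-\rho)}+\sum_{j=1}^a\mu^{a-j}\Big(\frac{\eta\rho}{1-\eta\rho}+g(\rho)(\eta\rho)^j\Big).
\end{aligned}
$$
The coefficient of $\mu^a$ in $V(\rho)$ is
$$g(\rho)\Big(\frac1{1-\mu}+\frac{\eta\rho}{\mu-\eta\rho}\Big)=-g(1/\mu)\Big(\frac1{1-\rho}-\frac1{1-\eta\rho/\mu}\Big).$$
Thus (4.5) is an exponential polynomial in $a$ with bases $\mu$, $1$, $z$ and $\eta z\mu$. Its coefficient of $\mu^a$ is
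$$g(\mu)g(1/\mu)\Big(\frac1{1-yz}+\frac1{1-\eta z}-\frac1{1-z\mu}-\frac1{1-z/\mu}\Big).$$
This equals $f(\mu)$, because the expression in parentheses is
$$\frac{yz(1-z^2)(1-\eta\mu)(1-\eta/\mu)}{(1-yz)(1-\eta z)(1-z\mu)(1-z/\mu)}.$$

To keep the bases distinct, temporarily give each row its own variable $z_i$. In (4.5), $z$ is then the variable of the gap row. Sum (4.4) row by row, starting at the outer end of the piece of length $m_2$. Terms $b^j\mu^b$ are handled by differentiating (4.3) and (4.5) in $\mu$.

At each stage, call a base *principal* if it contains the variable of every row of $A$ met so far and of no gap. By the lists of bases above, a nonprincipal base never produces a principal one. The principal coefficient is multiplied by $g(\mu)$ at each bond and by $f(\mu)$ at each gap, where $\mu$ is the weight of the part of $A$ already met. Let $\Pi$ be the product of these factors.

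The last summation gives $\Pi/(1-w(A))$, plus terms with no pole on the hypersurface $w(A)=1$. Indeed, the earlier denominators do not involve the variable of the last row. The other bases have degree one in that variable and differ from $w(A)$. So $(1-w(A))\varphi_N(A)=\Pi$ on this hypersurface.

Both sides remain regular at a generic point of $\Gamma_n$ when all $z_i$ are set equal to $z$. For $\Pi$ this is seen from its factors. For the left side it follows from (3.3), which expresses it using only the denominators $1-w(B)$ of nonresonant sets. Hence $c(A)\doteq\Pi$.

For $k=1$ we have $\Pi=E_n$. For $k\ge2$, the first piece contributes $E_{m_2}$ and the gaps contribute the stated values of $f$. In the last piece, when $j$ rows remain, $\mu=y^kz^{n-j}\doteq z^{-j}$, and $g(z^{-j})=g(yz^j)$. These factors give $E_{m_1}$. □

We apply this to $\omega_{S_k}$. For $k=1$, Lemma 2(b) gives
$$p^2\langle\omega_0\rangle_N\doteq R_n:=nE_n^2.\tag{4.6}$$

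For $k\ge2$, a tight set $A$ contributes in Lemma 2(c) only if it contains $S_k$ and each of its pieces meets $S_k$. Its gaps are then $1,3,\dots,2k-3$, so it has the form in Lemma 3(b). By Lemma 3(a), a piece of length $m$ contributes the factor $E_m/(1-yz^m)$ to $[\omega_{S_k}]_A$. Passing to the mirror observable replaces $T$ by $T+1$, which multiplies the coefficient by $w(A)\doteq1$. Thus $p\langle\omega_{S_k}\rangle_N\doteq R_n$, where
$$R_n=\frac2{(1-yz)^{k-2}}\sum_{\substack{m_1+m_2=n-k+2\\m_1,m_2\ge1}}\frac{E_{m_1}^2E_{m_2}^2}{(1-yz^{m_1})(1-yz^{m_2})}\prod_{j=0}^{k-2}f(y^{j+1}z^{m_2+j}).\tag{4.7}$$
We use (4.7) to define $R_n$ for every $n\ge k$, whether or not it is coprime to $k$. The next lemma shows in particular that this sum does not cancel.

LEMMA 4. *Fix $k\ge1$ and $\Delta\ge0$. The following holds for all large $n$ coprime to $k$. For every nonzero polynomial $b(y,z)$ of degree at most $\Delta$, the restriction of $R_n$ to $\Gamma_n$ has a pole at some point where $b\ne0$.*

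PROOF. Let $m\ge k$, $n>2m$ and $q=n-m$. For a primitive $kq$th root of unity $s$, consider the point $P=(s^{-n},s^k)$. These points are distinct and lie on $\Gamma_n$. They also satisfy $y^kz^m=1$, and their $z$-coordinate has order $q$.

If $k=1$, then $y=z^{-m}\ne1$ at $P$. By (4.1), $E_n$ has a pole there.

Let $k\ge2$. Every denominator in (4.7) has one of two forms: $1-y^\alpha z^\beta$ with $0<|\alpha|<k$, or $1-z^j$ with $1\le j<n$. The former do not vanish at $P$, since $k$ does not divide $n\alpha$. The latter vanish only for $j=q$, since $q>n/2$.

So $E_{q+1}$ has a pole at $P$, and the only singular terms of (4.7) are those with $m_1>q$ or $m_2>q$. At $P$ we have $E_{q+j}/E_{q+1}=E_j$ for $1\le j\le m$, and the other factors are unchanged when $m_1$ or $m_2$ is reduced by $q$. Each of the two groups of singular terms therefore reproduces the sum defining $R_m$:
$$\big(R_n/E_{q+1}^2\big)(P)=2R_m(P).\tag{4.8}$$

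First take $m=k$. Then $R_k$ is a single product. It is nonzero at $P$, because $y\ne1$ and $z^2\ne1$ there. Hence $R_n$ does not vanish identically on $\Gamma_n$ for any $n>2k$ coprime to $k$.

Now, for any $k\ge1$, fix $m>\max(2k,\Delta)$ coprime to $k$. Neither $R_m$ nor $b$ vanishes identically on the irreducible curve $\Gamma_m$. By Bézout's theorem, the number of their zeros on it is bounded independently of $b$ and $n$. The number of points $P$ tends to infinity with $n$, so one of them is not such a zero. By (4.8), or by the remark on $k=1$, this point has the required properties. □

**5. Independence and completeness.** We first turn a polynomial identity into linear conditions on poles.

Suppose that $F_1,\dots,F_r\in\mathbb C(y,z)[[x]]$ are algebraically dependent over $\mathbb C(x,y,z)$. Choose a nonzero polynomial $Q$ with $Q(x,y,z,F)=0$ and with least total degree in $F$. By minimality, the series $(\partial Q/\partial F_j)(x,y,z,F)$ are not all zero. Write them as
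$$G_jx^e+G_j'x^{e+1}+\cdots,\qquad(G_1,\dots,G_r)\ne0.\tag{5.1}$$
Neither $e$ nor the $G_j$ depend on $k$ or $n$. Let $F_{j,m}$ denote the coefficient of $x^m$ in $F_j$.

LEMMA 5. *Suppose that $N>e+1$ and that $F_{j,m}$ is regular for all $j$ and all $m<N$. Then the $G_j$, the $G_j'$ and the two functions*
$$\sum_jG_jF_{j,N},\qquad\sum_j\big(G_jF_{j,N+1}+G_j'F_{j,N}\big)$$
*are regular.*

PROOF. The $G_j$ and $G_j'$ are polynomials in $y,z$ and coefficients of order at most $e+1$, so they are regular. Let $F^\circ$ be the truncation of $F$ below order $N$. Taylor's formula at $F$ gives
$$Q(x,y,z,F^\circ)\equiv-\sum_j\frac{\partial Q}{\partial F_j}(x,y,z,F)\,(F_j-F_j^\circ)\pmod{x^{2N}}.$$
All coefficients on the left are regular. Compare those of $x^{N+e}$ and $x^{N+e+1}$. □

An identity among expectations and their derivatives on an open subset of $\Theta_0$ holds throughout the polydisc. It therefore holds in $\mathbb C(y,z)[[x]]$, where Lemma 5 applies.

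PROOF OF THE INDEPENDENCE THEOREM. We may replace $\partial_x$ by $x\partial_x$. Suppose that finitely many of the series $(x\partial_x)^a\partial_y^b\partial_z^cC_j$ are dependent. Let $G_{jabc}$ be the coefficients in (5.1), and put
$$\mathscr D_j(\nu)=\sum_{a,b,c}G_{jabc}\,\nu^a\partial_y^b\partial_z^c.$$
Let $k$ be the largest index with $\mathscr D_k\ne0$. Take $n$ large and coprime to this $k$.

Differentiation preserves regularity. By Lemmas 2(a) and 5, $\sum_{j\le k}\mathscr D_j(N)C_{j,N}$ is regular. Now
$$C_j=\sum_{S\subset S_j}(-2)^{|S|}\langle\omega_S\rangle.$$
So (3.7) shows that
$$\mathscr D_k(N)F\text{ is regular},\qquad\text{where }F=\langle\omega_{S_k}\rangle_N.\tag{5.2}$$

Multiply $\mathscr D_k$ on the left by a common denominator of its coefficients. Choose a derivative in $y,z$ of highest total order which occurs in it. For large $N$ its coefficient is a nonzero polynomial in $y,z$, of degree bounded independently of $N$. Lemma 4 gives a point $P\in\Gamma_n$ at which this coefficient is nonzero and the leading polar coefficient $R_n$ of $F$ has a pole.

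Use the local coordinates $u=z-z(P)$ and $v=p$. Expand $F$ as a Laurent series in $v$ whose coefficients are Laurent series in $u$. Call a term $u^{-\alpha}v^{-\beta}$ with $\alpha,\beta\ge1$ *doubly polar*, of weight $\alpha+\beta$. The function $F$ has finitely many such terms, and at least one. Let $F^+$ be the sum of those of greatest weight.

Differentiation and multiplication by holomorphic functions do not create doubly polar terms from other terms. So the doubly polar part of $\mathscr D_k(N)F$ in the greatest possible weight is $\pi(\partial_u,\partial_v)F^+$. Here $\pi$ is the principal symbol at $P$, which is nonzero by the choice of $P$.

Each $u^{-\alpha}v^{-\beta}$ is a nonzero multiple of $\partial_u^{\alpha-1}\partial_v^{\beta-1}(uv)^{-1}$. Since a product of nonzero polynomials is nonzero, $\pi(\partial_u,\partial_v)F^+\ne0$. This contradicts (5.2). □

PROOF OF THE COMPLETENESS THEOREM. We first show that the expectations of the following six observables are algebraically independent over $\mathbb C(x,y,z)$:
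$$
\begin{aligned}
O_1&=\omega_0,&O_2&=\omega_0(1-\omega_1),&O_3&=\omega_0(1-\omega_1)(1-\omega_{-1}),\\
O_4&=\omega_{-1}\omega_1,&O_5&=\omega_0(1-\omega_0'),&O_6&=\omega_0(1-\omega_0')\omega_1.
\end{aligned}
$$
Each expectation is a linear function of $M_\theta$. Suppose they are dependent, and take $G_1,\dots,G_6$ from (5.1). We show in four steps that every $G_j$ vanishes. Throughout, $n$ is large. We repeatedly use the fact that a rational function of bounded degree which vanishes on $\Gamma_n$ must then be zero.

1. Take $k=2$. For $j\ne4$, $O_j$ is a linear combination of products of minus indicators whose rows form an interval. Such a product either vanishes on all subsets of $A$ or involves only one piece of $A$. By (3.6),
$$[O_j]_A=[O_j^*]_A=0\qquad(j\ne4,\ A\in\mathscr R).\tag{5.3}$$
By Lemma 2(c), only $\langle O_4\rangle_N$ has a pole. Since $\{-1,1\}$ is a translate of $S_2$, Lemma 5 gives $G_4R_n\doteq0$. By Lemma 4, $G_4=0$.

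2. Take $k=1$. The sums $\sum_AO_j(A,A)$ equal $n,1,0,0,0$ for $j=1,2,3,5,6$. Lemmas 2(b), 3(b) and 5 give $nG_1+G_2\doteq0$. Hence $nG_1+G_2=0$ for all large $n$, and $G_1=G_2=0$.

3. Take $k=2$ again. Multiply the second function in Lemma 5 by $p^2$ and restrict it to $\Gamma_n$. The terms containing $G_j'$ have at most simple poles and disappear. By (5.3), Lemma 2(d) applies to $O_3$, $O_5$ and $O_6$, and the last two vanish on the diagonal. Exactly two tight sets have $\{0\}$ as a piece, and they are mirror images. Lemma 3(b) now gives
$$2G_3E_{n-1}^2f(yz)^2\doteq0.$$
Thus $G_3=0$.

4. Take $k=1$, and apply Lemma 2(c) to $O_5$ and $O_6$. Their mirror observables vanish on decreasing histories. Let the interval $A$ contain row 0 and have $j$ rows above it. Since $g(yz^i)\doteq g(yz^{n-i})$, Lemma 3(a) gives
$$[O_5]_A=E_{j+1}E_{n-j}\doteq E_n,\qquad[O_6]_A\doteq E_n\frac{1-z^{-j}}{1-y}.$$
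Sum over $0\le j<n$ and use $z^{-n}\doteq y$. Lemma 5 yields
$$nG_5+\Big(\frac n{1-y}-\frac z{z-1}\Big)G_6\doteq0.$$
The left side is therefore zero for all large $n$. So $G_6=0$, and then $G_5=0$.

This contradicts (5.1), and the six expectations are independent.

Next we compute the dimension of $\mathscr L_\theta$. By (R2), $M$ is determined by its marginal on $\xi$. By (R3), this marginal has nine free entries. Conditions (R1) and (R4) prescribe its integrals against the three functions
$$1,\qquad\xi_u+\xi_d-\xi_l-\xi_r,\qquad2\gamma(\xi)-\xi_l-\xi_r,$$
where $\gamma(\xi)\in(-1,1)$ is the conditional mean of the central color. On the two constant patterns, the second function vanishes and the third takes opposite signs. The second is not identically zero. Hence the three functions are linearly independent, and $\dim\mathscr L_\theta=6$ for every $\theta$.

Over $\mathbb C(x,y,z)$, conditions (R1)–(R4) likewise define an affine space of dimension six. By the first part of the proof, the six affine coordinates of $M_\theta$ in this space are algebraically independent. A relation on a large $\Theta$ therefore vanishes identically on the space. It follows that it vanishes on $\mathscr L_\theta$ for a dense set of $\theta$. The defining linear system has constant rank, so the same holds for all $\theta$ by continuity.

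The converse is immediate from $M_\theta\in\mathscr L_\theta$. □

**6. Noisy images and general cliques.**

PROOF OF COROLLARY 1. At $\theta=(J,0,0)$ the rows are independent symmetric Markov chains. For $\varepsilon\le\varepsilon_0$,
$$M:=M_\theta A_{\varepsilon_0}A_\varepsilon^{-1}=M_\theta A_{\varepsilon'},\qquad1-2\varepsilon'=\frac{1-2\varepsilon_0}{1-2\varepsilon}\in(0,1].$$
Under $M$, the upper and lower colors are independent fair signs, independent of the middle row. The three colors of that row have a positive law which is invariant under reversal and under a global change of sign.

Consequently $M(-\vee\xi)/M(+\vee\xi)$ equals 1 when $\xi_l\ne\xi_r$. In the other two cases it takes reciprocal values $e^{\mp4J'}$, for some real $J'$. Hence $M\in\mathscr L_{(J',0,0)}$, and the completeness theorem gives $Q(M)=0$. A rational function of $\varepsilon$ which vanishes on a half-line vanishes identically. □

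For a single chain, the same degeneracy is removed by the additional relation $Q_4$ in Section 4 of Barsky and Gandolfi (1995). Corollary 1 shows that in the plane no relation on the complete local patterns can take its place. The obstruction lies at the decoupled points. It does not conflict with the isotropic cases announced in that paper, and it says nothing against larger windows or parameter sets omitting these points.

PROOF OF THE DICHOTOMY THEOREM. In case (i) the field is a product of independent Markov chains of finite order, placed on parallel lines. Pattern probabilities are rational functions of the entries, the Perron eigenvalue and the Perron eigenvectors of a finite transfer matrix with entries in $\mathbb K$. They are therefore algebraic over $\mathbb K$.

In case (ii), choose linearly independent $\alpha,\beta\in N_0$. The interactions on $\mathscr C$ include a pair coupling $J_1$ along $\alpha$, a pair coupling $J_2$ along $\beta$ and an external field $h$. Complete these to rational linear coordinates $(J_1,J_2,h,\theta')$ on $\mathbb R^s$, and put $v_j=e^{\theta'(j)}$. The field $\mathbb C(x,y,z,v)$ has the same algebraic closure as $\mathbb K$.

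At $\theta'=0$ the random field consists of independent planar Ising models on the cosets of $\mathbb Z\alpha+\mathbb Z\beta$. Choose a point with $(J_1,J_2,h)\in\Theta_0$, $\theta'=0$ and $h$ very large. On a small ball around it, the field is unique and its pattern probabilities are analytic, by the large-field cluster expansion for finite range interactions.

Suppose that the correlations of the sets $\{0,2\beta,\dots,(2k-2)\beta\}$, $k\ge1$, satisfy on this ball a nonzero polynomial equation with coefficients in $\mathbb C[x,y,z,v]$. Divide the polynomial by the highest power of $v_1-1$ which divides it. The quotient still vanishes on the correlations, by continuity. Set $v_1=1$, and repeat with the other $v_j$. The result is a nonzero equation for the $C_k$ over $\mathbb C(x,y,z)$, contrary to the independence theorem. Correlations are linear combinations of pattern probabilities, so (ii) follows. □

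The factor $1-z^2$ in (4.2) shows where the external field enters. For $k\ge2$ every term of (4.7) contains it. It vanishes in zero field and at the imaginary field of Lee and Yang (1952), which are the two classical solvable cases.

We do not know whether infinitely many correlations remain independent when $J_1=J_2$, or in three dimensions at zero field. Nor do we know whether the local characteristics and the lattice symmetries account for all polynomial relations on every finite window.
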